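# When Slew Control Makes Gate Sizing Under Timing and Coupling-Noise Constraints Convex

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies continuous gate sizing under Elmore timing constraints and peak coupling-noise constraints together. A driver is called slew-controlled if it may switch more slowly than its size dictates, at no cost other than the added delay. For such drivers and the 2π noise model with fixed victim capacitances, the joint problem is shown to be convex in the logarithms of the sizes and the delays themselves, provided an explicit condition on the wires holds. The global optimum is then found in time polynomial in the input length and log(1/ε), with area, delay, and noise each met within a factor 1 + ε. If the wire condition is weakened to monotonicity of each noise term, the noise factor becomes 2 + ε. Without slew control, it is NP-hard to distinguish circuits that can meet timing with noise $UV_{\rm dd}$ from those that cannot with noise $U'V_{\rm dd}$, for any fixed $0<U<U'<1$. Finally, for every fixed finite set of continuous monotone noise functions on bounded ranges, the threshold noise factor for polynomial-time algorithms is determined, assuming P ≠ NP. It is the worst noise on the convex hull of the noise-safe set.**

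***Index Terms*—Convex optimization, coupling noise, gate sizing, hardness of approximation, Lagrangian relaxation (LR), slew control.**

## I. Introduction

After routing, a designer would like to repair coupling noise by resizing drivers, without losing timing closure and with little added area. The two requirements have different mathematical structures. Timing constraints are convex in the logarithms of the gate sizes. Noise constraints are usually monotone: a stronger driver protects its own net and disturbs its neighbors.

Each structure has been exploited separately. Sizing for timing is a geometric program [3], and it can be solved by Lagrangian relaxation (LR) [4], by optimization over timing variables [5], or by resource sharing [6]. Sizing for noise was first treated heuristically [7]–[9]. Sinha, Zhou, and Chu [10] then showed that its optimum is a least fixpoint.

Sinha and Zhou [1] posed the joint problem and placed the fixpoint iteration inside an LR loop, using the 2π noise model of Cong, Pan, and Srinivas [2]. They point out that such noise formulas are not posynomials and that their combined algorithm is not optimal in general. Other approaches obtain a tractable problem by changing the quantity being constrained. They use coupling capacitance [11], a local approximation of the noise [12], or a dominant time constant [13]. We know of no polynomial-time algorithm with a global guarantee for the joint problem under the 2π formula itself.

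In this paper, we give such an algorithm after adding one freedom to the problem: a driver may be slowed down without losing holding strength. The added delay is charged to every path through the driver, and no other cost is charged. For continuous sizes and Elmore delays, we prove three results.

1) *Convexity and global optimization (Theorems 1 and 2).* Consider the 2π model with fixed victim capacitances and any number of aggressors. Under the wire condition (4), the joint problem with slew control is convex and can be solved to accuracy ε in time polynomial in the input length and log(1/ε). For a uniform two-pin victim, (4) holds whenever its aggressors' transition times are at least twice its wire's $RC$ product. If we assume only that each noise term is monotone, the noise bounds are met within a factor 2 + ε.

2) *The threshold for other noise models (Theorem 3).* For any fixed finite set of continuous monotone noise functions on bounded ranges, a convex relaxation gives the best noise factor possible in polynomial time, up to an arbitrarily small constant, unless P = NP.

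3) *Necessity of the added freedom (Corollary 3.1).* Without slew control, even the 2π model with one aggressor per victim admits no nontrivial worst-case noise guarantee in polynomial time, unless P = NP.

The first result rests on mixed coordinates, logarithmic for sizes and linear for delays, and on a differential inequality that the 2π formula satisfies in them. The second shows that these coordinates are forced by the problem, because Elmore timing constraints can simulate linear packing inequalities in them.

Several ingredients come from earlier work. Joshi and Boyd [5] use timing variables and recover the sizes by a backward pass, for problems without noise. Bodirsky, Jonsson, and von Oertzen [14] show that linear programming becomes NP-hard when a suitably nonconvex relation is added. Theorem 3 needs a gap version of that phenomenon, with one-sided inequalities realized by a circuit. Its proof follows the label-cover method used for promise constraint problems [15]; a related relaxation of 0/1 programming appears in [16]. The gate chains in our reduction are those of logical effort [17].

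Section II defines the problem. Section III proves convexity, and Section IV presents the algorithm. Section V establishes the threshold for general noise models, and Section VI concludes.

## II. Problem Formulation

### A. Motivation

As stressed in [1], a net is both a victim and an aggressor. In the first role, what matters is the resistance that holds it while it is quiet. In the second, what matters is its transition time. Ordinary sizing ties both to a single variable.

Slew control loosens this tie in one direction. It can be realized by engaging some fingers of a driver only after the transition, or by adding a dummy load at the driver output. We treat it as an ideal capability and do not model its circuit overhead.

### B. Circuit Modeling

A circuit is a directed acyclic graph with gate set $G$, a source PI, and a sink PO. Every gate lies on a PI–PO path. Gate $i$ drives net $i$, has a real size $s_i\in[l_i,u_i]$ with $l_i>0$, and has resistance $r_i=\hat r_i/s_i>0$. For the size vector $S$, its load and *natural delay* are

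$$C_i(S)=W_i+\sum_{k\in \mathrm{output}(i)}c_{ik}s_k>0,\qquad \tau_i(S)=r_iC_i(S),$$

where $W_i,c_{ik}\ge0$. We consider two kinds of driver, distinguished by the gate delay $D_i$.

- A *rigid* driver has $D_i=\tau_i(S)$.
- A *slew-controlled* driver may have any $D_i\ge\max\{\tau_i(S),\underline D_i\}$.

The bound $\underline D_i>0$ is given. Choosing it as the least possible natural delay imposes no restriction. A *design* is a pair $(S,D)$ that satisfies the size bounds and the driver conditions.

Each edge has a delay that is affine in $(S,D)$, with nonnegative coefficients and constant term. This includes Elmore wire delays and a linear dependence on input slew. The largest total delay of a PI–PO path is denoted by $T(S,D)$.

Noise is measured in units of $V_{\rm dd}$. Summing the 2π peak formula [2] over the aggressors $j$ of net $i$ gives

$$N_i=\sum_j n_{ij},\qquad n_{ij}=X_{ij}\,\frac{r_i+\rho_{ij}}{t_{ij}}\left(1-e^{-t_{ij}/v_i}\right), \tag{1}$$

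$$v_i=\bar C_ir_i+d_i,\qquad t_{ij}=\lambda_{ij}D_j+\sigma_{ij}. \tag{2}$$

Here $X_{ij}>0$ is the coupling capacitance, and $\rho_{ij}\ge0$ is the victim wire resistance up to the coupling point. The victim time constant $v_i$ consists of a driver term, with total capacitance $\bar C_i>0$, and a wire Elmore delay $d_i\ge0$. The aggressor transition time is $t_{ij}$, with $\lambda_{ij}>0$ and $\sigma_{ij}\ge0$. Its lower bound is $\underline t_{ij}=\lambda_{ij}\underline D_j+\sigma_{ij}$.

As in [1], the noise on a net does not depend on the sizes of that net's receivers, so $\bar C_i$ and $d_i$ are constants. Since (1) decreases with $v_i$, it is conservative to evaluate them with the smallest receivers and no dummy load.

### C. Problem Definition

Given weights $w_i\ge0$, not all zero, a deadline $A_0>0$, and noise bounds $U_i>0$, the problem is

$$\begin{aligned}\min\quad& w(S)=\sum_{i\in G}w_is_i\\ \text{s.t.}\quad&(S,D)\text{ is a design},\quad T(S,D)\le A_0,\\ &N_i\le U_i\qquad\forall i\in G.\end{aligned}\tag{3}$$

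All data are rational. The optimum is denoted by OPT, with $\mathrm{OPT}=\infty$ if (3) is infeasible. The formulation of [1] has rigid drivers, and its noise depends on driver sizes only. For the 2π model, that corresponds to replacing $D_j$ by $r_j\bar C_j$ in (2).

In Sections III and IV, all drivers are slew-controlled. We write $x_i=\ln s_i$.

## III. Convexity Under Noise and Timing Constraints

### A. Wire Condition

Define $E_{ij}\triangleq\rho_{ij}\bar C_i-d_i$. The sign of this quantity also appears in the analysis of driver sizing in [2]. We assume

$$E_{ij}\le\min\{d_i,\ \underline t_{ij}/4\}\qquad\text{for every victim } i\text{ and aggressor } j. \tag{4}$$

The condition holds trivially without wire resistance. For a uniform two-pin wire with resistance $R_w$, capacitance $C_w$, and sink load $C_L$, we have

$$\bar C_i=C_w+C_L,\qquad d_i=R_w(C_w/2+C_L),\qquad \rho_{ij}\le R_w.$$

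Hence $E_{ij}\le R_wC_w/2\le d_i$, and (4) holds at every coupling point if $\underline t_{ij}\ge2R_wC_w$. For a 50-Ω, 100-fF wire, this asks for transitions of at least 10 ps.

Part of (4) is already implicit in the usual monotonicity assumption. Let

$$\psi(z)\triangleq\frac{1-e^{-z}}{z}=\int_0^1e^{-z\theta}\,d\theta .$$

Dropping subscripts, a noise term equals

$$n=X\,\frac{r+\rho}{v}\,\psi(t/v)=\frac X{\bar C}\left(1+\frac{E-t/2}{v}+O(v^{-2})\right)\quad(r\to\infty). \tag{5}$$

Thus $n$ can be nondecreasing in $r$ over all $r>0$ only if $E\le t/2$.

### B. Curvature of the Noise Function

We use two properties of $\psi$. It is log-convex, being a mixture of exponentials. Also, $e^z-1\ge z+z^2/2$ gives

$$\nu(z)\triangleq-\frac{z\psi'(z)}{\psi(z)}=1-\frac z{e^z-1}\ge\frac z{2+z}. \tag{6}$$

*Lemma 1:* Assume (4) and $D\ge\underline D$. Then $N_i$ is nonincreasing in $s_i$ and in each $D_j$. Along every line segment in the coordinates $(x,D)$,

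$$v_iN_i''+2v_i'N_i'\ge0, \tag{7}$$

where primes denote derivatives along the segment.

*Proof:* The factor $v_i$ is common to all aggressors, so it suffices to treat one term $n$. Along the segment, $\ln r$ is affine with some slope $h$, and $t$ is affine. Put

$$a=\frac{\bar Cr}{v},\qquad b=\frac r{r+\rho}=\frac{\bar Cr}{v+E},\qquad z=\frac tv.$$

Then $v'=ahv$ and $v''=ah^2v$. Differentiating $t=zv$ twice yields

$$z''+2ahz'=-ah^2z. \tag{8}$$

Write $\ln n=\ln X+K+L$, where $K=\ln((r+\rho)/v)$ and $L=\ln\psi(z)$. We have

$$K'=(b-a)h,\qquad K''=\big(b(1-b)-a(1-a)\big)h^2,$$

and therefore

$$K''+2ahK'=\big((b-a)-(b-a)^2\big)h^2.$$

Log-convexity of $\psi$ and (8) give

$$L''+2ahL'\ge-\frac{\nu(z)}{z}\,(z''+2ahz')=a\nu(z)h^2.$$

Since $n''/n\ge(\ln n)''$, it follows that

$$n''+2ahn'\ge nh^2J,\qquad J\triangleq(b-a)-(b-a)^2+a\nu(z). \tag{9}$$

We show that $J\ge0$. If $E\le0$, then $0\le b-a\le1$, and the claim is immediate.

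If $E>0$, put $m=a-b=aE/(v+E)>0$. From $E\le d$,

$$m\le\frac{\bar Cr\,d}{(\bar Cr+d)^2}\le\frac14 .$$

From $t\ge4E$ and (6), we have $\nu(z)\ge2E/(v+2E)$. As $v\ge d\ge E$,

$$\frac{a\nu(z)}m\ge\frac{2(v+E)}{v+2E}\ge\frac43 .$$

Hence $J=a\nu(z)-m-m^2\ge m(1/3-1/4)>0$.

Multiplying (9) by $v$ proves (7). Finally, $\partial\ln n/\partial\ln r=b-a+a\nu(z)\ge J\ge0$, and $n$ decreases with $t$ because $\psi$ is decreasing. ■

The proof uses only log-convexity and the inequality in (6). It therefore also covers $\psi(z)=1/z$ and $\psi(z)=1/(1+z/2)$, which give metrics of the types proposed by Devgan [18] and by Vittal *et al.* [19].

*Theorem 1:* With slew-controlled drivers and under (4), the function

$$\phi_i\triangleq\frac{v_i}{\underline v_i}\max\left\{\frac{N_i}{U_i}-1,\ 0\right\},\qquad \underline v_i\triangleq \frac{\bar C_i\hat r_i}{u_i}+d_i, \tag{10}$$

is convex in $(x,D)$ on $D\ge\underline D$. In these coordinates, (3) has a convex objective and a compact convex feasible set.

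*Proof:* On a segment, let $P=v_i(N_i-U_i)$. By (7) and $v_i''\ge0$,

$$P''=v_iN_i''+2v_i'N_i'+v_i''(N_i-U_i)\ge0\qquad\text{wherever }P\ge0.$$

Suppose that $\max\{P,0\}$ exceeds one of its chords. Take a maximal open interval on which it does. The chord is nonnegative, so on this interval the function equals $P$ and is convex. It agrees with the chord at both ends and thus cannot exceed it, a contradiction. Hence $\phi_i$ is convex, and $N_i\le U_i$ is the convex constraint $\phi_i\le0$.

The ratio $\tau_i(S)/D_i$ is a nonnegative combination of the convex functions $\exp(-x_i-\ln D_i)$ and $\exp(x_k-x_i-\ln D_i)$. The area and every path delay are nonnegative combinations of constants, the $e^{x_i}$, and the $D_i$. They are convex, and so is $T$. The feasible set is closed, and it is bounded because $D_i\le T\le A_0$. ■

### C. Structure of Optimal Designs

The following corollaries retain the hypotheses of Theorem 1. For a delay budget $D\ge\underline D$, let $g_i(D)$ be the least $s_i\ge l_i$ with $N_i\le U_i$. Define $S(D)$ by one pass from PO to PI:

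$$s_i(D)=\max\left\{g_i(D),\ \frac{\hat r_i\,C_i(S(D))}{D_i}\right\}. \tag{11}$$

*Corollary 1.1:* The budgets $D$ that occur in feasible solutions of (3) form a convex set. For each of them, $S(D)$ is the least feasible size vector. Each $\ln s_i(D)$, and hence $w(S(D))$, is convex in $D$.

*Proof:* The set of budgets is a projection of a convex set. If $(S,D)$ is feasible, induction from PO gives $S(D)\le S$. Thus $S(D)$ meets the upper size bounds and the deadline. It meets the other constraints by (11) and Lemma 1. Finally, $\ln s_i(D)$ is the minimum of $x_i$ over a fiber of a convex set, and is therefore convex. ■

The fixpoint iteration of [1] thus reduces to a single pass, and choosing the best budget is a convex problem.

*Corollary 1.2:* If (3) is feasible, Lagrangian relaxation of its path constraints has no duality gap.

*Proof:* Restrict the designs to $D_i\le A_0$ and $N_i\le U_i$, which defines a compact convex set. The Lagrangian is continuous and convex on this set, and affine in the multipliers. The minimax theorem [20] allows the minimum and the supremum to be exchanged. ■

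*Corollary 1.3:* If (3) is feasible, it has an optimal solution in which every gate with $D_i>\max\{\tau_i(S),\underline D_i\}$ has both of the following properties.

1) It is an aggressor of a net whose noise constraint is tight.
2) Its own noise constraint is tight, or $s_i=l_i$.

*Proof:* Among the optimal solutions, choose one that minimizes $\sum_i(s_i+D_i)$. If the first property fails, $D_i$ can be lowered slightly. If the second fails, $s_i$ can be lowered slightly. Either change contradicts the choice. ■

## IV. Gate-Size-Optimization Algorithm

Let $Q$ be the box of points $(x,D)$ with $l_i\le s_i\le u_i$ and $\underline D_i\le D_i\le A_0$. If $Q$ is empty, (3) is infeasible. For an area target $B$, define the convex function

$$\Psi_B\triangleq\max\left\{\frac{w(S)}B-1,\ \frac{T}{A_0}-1,\ \max_i\frac{\tau_i(S)}{D_i}-1,\ \max_i\phi_i\right\}.$$

We use the following consequence of the ellipsoid method [21, Ch. 4]. Suppose that a convex function on $[0,1]^p$ can be evaluated to any precision in polynomial time, and that $\Lambda$ bounds its absolute value and its Lipschitz constant. Then it can be minimized within $\varepsilon'$ in time polynomial in the input length, $p$, $\log\Lambda$, and $\log(1/\varepsilon')$.

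This applies to $\Psi_B$ after an affine parametrization of $Q$. Indeed, $T$ is a longest-path value, and all denominators and derivatives have bounds of polynomial bit length. We obtain a polynomial-time procedure Test$(B)$ that either certifies $\min_Q\Psi_B>0$ or returns rational $(S,D)$ in the box with $\Psi_B\le\varepsilon'$. Fig. 1 shows the resulting algorithm.

- Algorithm: Sizing with slew control
- **Input:** An instance of (3) and $\varepsilon\in(0,1)$
- **Output:** A design, or a report of infeasibility
- begin
  1) $\varepsilon'=\varepsilon/3$, $B_{\rm lo}=\sum_i w_il_i$, $B_{\rm hi}=\sum_i w_iu_i$
  2) if Test$(B_{\rm hi})$ returns a point, store it; otherwise report infeasibility and stop
  3) while $B_{\rm hi}>(1+\varepsilon')B_{\rm lo}$, repeat steps 4 and 5
  4) $B=(B_{\rm lo}+B_{\rm hi})/2$
  5) if Test$(B)$ returns a point, store it and set $B_{\rm hi}=B$; otherwise set $B_{\rm lo}=B$
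  6) return $(S,(1+\varepsilon')D)$ for the last stored point $(S,D)$
- end

Fig. 1. Global optimization with slew-controlled drivers.

*Theorem 2:* Consider (3) with slew-controlled drivers and the noise model (1)–(2), and let $\varepsilon\in(0,1)$.

(a) Under (4), the algorithm of Fig. 1 runs in time polynomial in the input length and $\log(1/\varepsilon)$. It either correctly reports infeasibility or returns a design with

$$w(S)\le(1+\varepsilon)\,\mathrm{OPT},\qquad T\le(1+\varepsilon)A_0,\qquad N_i\le(1+\varepsilon)U_i\quad\forall i.$$

(b) If (4) is replaced by $E_{ij}\le\underline t_{ij}$, the same guarantees can be achieved with $N_i\le(2+\varepsilon)U_i$. By (5), this covers every instance in which each $n_{ij}$ is nondecreasing in $r_i$ for all $r_i>0$ and $t_{ij}\ge\underline t_{ij}$.

*Proof:* (a) A certificate $\min_Q\Psi_B>0$ implies $\mathrm{OPT}>B$. Thus step 2 is correct, and $B_{\rm lo}\le\mathrm{OPT}$ throughout. The loop has polynomially many iterations.

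The last stored point satisfies $w(S)\le(1+\varepsilon')^2\mathrm{OPT}$ and $\tau_i(S)\le(1+\varepsilon')D_i$. Step 6 therefore returns a design. That step multiplies $T$ by at most $1+\varepsilon'$ and does not increase any noise. Since $v_i\ge\underline v_i$, the bound $\phi_i\le\varepsilon'$ gives $N_i\le(1+\varepsilon')U_i$. The claims follow from $(1+\varepsilon')^2\le1+\varepsilon$.

(b) Let $N_i^{(1)}$ be (1) with each $\rho_{ij}$ replaced by $\min\{\rho_{ij},d_i/\bar C_i\}$. These modified data satisfy (4). Let

$$N_i^{(2)}=\sum_j\frac{X_{ij}\max\{E_{ij},0\}}{\bar C_it_{ij}},$$

which is convex and nonincreasing in $D$. Clearly $N_i^{(1)}\le N_i\le N_i^{(1)}+N_i^{(2)}$. For a term with $0<E\le t$, the inequality $1-e^{-z}\ge z/(1+z)$ gives

$$n\ge\frac{X(v+E)}{\bar C(v+t)}\ge\frac{XE}{\bar Ct}.$$

Hence $N_i^{(2)}\le N_i$ as well. The constraints $N_i^{(1)}\le U_i$ and $N_i^{(2)}\le U_i$ therefore relax $N_i\le U_i$. Run the algorithm with accuracy $\varepsilon/2$, taking $\phi_i$ to be the larger of (10) for $N_i^{(1)}$ and $N_i^{(2)}/U_i-1$. ■

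*Remark 1:* Coupling-induced delay variation can be included in the form $\sum_j\mu_{ij}V_i\psi(t_{ij}/V_i)$, added to each path through gate $i$. Here $V_i=D_i+d_i$, and the coupling ratios $\mu_{ij}\ge0$ are constants. This term is a sum of perspectives of the convex function $\psi$, so it is convex in $D$. Theorems 1 and 2 remain valid. In step 6, the change in $T$ is now bounded through its Lipschitz constant, which requires only polynomially many more bits in $\varepsilon'$.

## V. Optimal Noise Factor for General Monotone Models

### A. Problem Definition

We now allow arbitrary monotone noise functions, in the spirit of [1]. For a victim $i$ with aggressors $j_1,\dots,j_k$, define the coordinates

$$y=\begin{cases}(\ln s_i,\ D_{j_1},\dots,D_{j_k})&\text{for slew-controlled drivers},\\ (\ln s_i,\ -\ln s_{j_1},\dots,-\ln s_{j_k})&\text{for rigid drivers}.\end{cases}$$

A *template* is a continuous function $f(y)$ that is nonincreasing in every coordinate and represents the noise divided by its bound. It is defined on a box $[\underline y,\overline y]$ whose corners correspond to positive rational sizes and delays. We extend it to all $y\ge\underline y$ by $f(y)=f(\min\{y,\overline y\})$.

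Fix one kind of driver and a finite set $\mathcal F$ of templates. In an $\mathcal F$-*instance* of (3), every noise constraint has the form $f(y)\le1$ with $f\in\mathcal F$, and the variable bounds imply $y\ge\underline y$. Some nets may have no noise constraint.

Let $Z_f=\{y\in[\underline y,\overline y]:f(y)\le1\}$, which we assume to be nonempty. Define

$$\gamma(\mathcal F)\triangleq\max\Big\{1,\ \max_{f\in\mathcal F}\ \max_{y\in\operatorname{conv}Z_f}f(y)\Big\}.$$

*Theorem 3:* Fix the kind of driver, a finite set $\mathcal F$ of templates, and $\alpha\ge1$.

(a) If $\alpha>\gamma(\mathcal F)$, there is an algorithm for $\mathcal F$-instances that runs in time polynomial in the input length and $\log(1/\varepsilon)$. It either correctly reports infeasibility or returns a design with $w(S)\le(1+\varepsilon)\mathrm{OPT}$, $T\le(1+\varepsilon)A_0$, and $f(y)\le\alpha$ on every constrained net.

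(b) If $\alpha<\gamma(\mathcal F)$, there is a constant $\varepsilon>0$ for which it is NP-hard to distinguish feasible $\mathcal F$-instances from those in which no design, of any area, has $T\le(1+\varepsilon)A_0$ and $f(y)\le\alpha$ on every constrained net.

*Proof of (a):* By uniform continuity, choose a rational $\omega>0$ such that changing each coordinate by at most $2\omega$ changes each template by at most $\alpha-\gamma(\mathcal F)$.

Round the points of $Z_f$ down to the grid of spacing $\omega$. Let $K_f$ be the convex hull of the resulting finite set, plus the nonnegative orthant. This fixed rational polyhedron contains every $y\ge\underline y$ with $f(y)\le1$. It is described by finitely many inequalities $c\cdot y\ge\beta$, each with $c\ge0$ and coefficients summing to one.

Run Fig. 1 with accuracy $\min\{\varepsilon,\omega\}$, taking $\phi_i$ to be the largest value of $\beta-c\cdot y$ over these inequalities. For rigid drivers, substitute $D=\tau(S)$, optimize over $x$ only, and omit the scaling in step 6. The function $T$ remains convex.

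The area and delay guarantees follow as in Theorem 2. The output satisfies $y+\omega\mathbf 1\in K_f$, so $y\ge z-2\omega\mathbf 1$ for some $z\in\operatorname{conv}Z_f$. Therefore

$$f(y)\le f(\max\{z-2\omega\mathbf 1,\underline y\})\le\alpha.\qquad■$$

Part (b) is proved in the next two subsections.

### B. A Hard System of Packing Inequalities

Suppose that $1\le\alpha<\gamma(\mathcal F)$. Choose $f\in\mathcal F$, points $z^1,\dots,z^q\in Z_f$, and a convex combination $z^*=\sum_\ell\theta_\ell z^\ell$ with $f(z^*)>\alpha$. By continuity and monotonicity, there is a rational $\eta>0$ such that

$$\underline y\le y\le z^*+3\eta\mathbf 1\quad\Longrightarrow\quad f(y)>\alpha. \tag{12}$$

Choose rational points $\bar z^\ell$ with $z^\ell\le\bar z^\ell\le z^\ell+\eta\mathbf 1$. Let $R\ge1$ be an integer that bounds the absolute values of the coordinates of all $z^\ell$ and $\bar z^\ell$.

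A *packing system* has scalar variables $y_j$, partitioned into blocks that each form an argument of $f$. Its constraints are inequalities $\sum_jc_jy_j\le\beta$ with $c_j\ge0$ and $\sum_jc_j=1$.

*Lemma 2:* It is NP-hard to distinguish the following two cases.

- YES: The system has a solution in which every block belongs to $\{z^1,\dots,z^q\}$.
- NO: Even with every $\beta$ raised by $\eta$, it has no solution in which every block satisfies $y\ge\underline y$ and $f(y)\le\alpha$.

This holds for systems whose inequalities come from a fixed finite list, up to renaming of variables.

*Proof:* We reduce from label cover, in the following form [22]–[24]. For every $\xi>0$, there are a finite alphabet $\Sigma$ and a degree bound for which the following task is NP-hard. The input is a bipartite graph within that degree bound, without isolated vertices, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of the left vertex $u$ to that of the right vertex $v$. The task is to distinguish fully satisfiable instances from those in which at most a fraction $\xi$ of the edges can be satisfied.

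Put $\delta=\eta/(qR)$ and $\xi=\delta^2/2$. For every right vertex $v$ and every map $\chi:\Sigma\to\{1,\dots,q\}$, create a block $y^{v,\chi}$. Let $P_v(y)$ be the compact convex set of probability vectors $p$ on $\Sigma$ such that

$$y^{v,\chi}\le\sum_{\sigma\in\Sigma}p(\sigma)\,\bar z^{\chi(\sigma)}\qquad\text{for all }\chi.$$

For each left vertex $u$, impose the condition

$$\text{some probability vector }p\text{ has }\pi_{uv}(p)\in P_v(y)\text{ for all neighbors }v, \tag{13}$$

where $\pi_{uv}(p)$ is the image distribution.

Condition (13) involves a bounded number of variables. It states that they lie coordinatewise below some point of a rational polytope, so it is equivalent to finitely many packing inequalities. Only finitely many such polytopes can occur.

Suppose that a labeling satisfies every edge, and let $\sigma_v$ be the label of $v$. Set $y^{v,\chi}=z^{\chi(\sigma_v)}$. The point mass at the label of $u$ verifies (13), so the YES case holds.

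Conversely, suppose that the NO case fails, with witness $y$. Then $y-\eta\mathbf 1$ satisfies (13). Write $P_v=P_v(y-\eta\mathbf 1)$. These sets are nonempty.

We claim that every $p\in P_v$ has an entry of at least $\delta$. Otherwise, order $\Sigma$ and, for each $\ell<q$, cut it after the shortest prefix of mass at least $\theta_1+\dots+\theta_\ell$. Each prefix overshoots by less than $\delta$, so the $\ell$th piece has mass within $\delta$ of $\theta_\ell$. Let $\chi$ send the $\ell$th piece to $\ell$. Then

$$y^{v,\chi}\le\eta\mathbf 1+\sum_\ell\theta_\ell\bar z^\ell+qR\delta\,\mathbf 1\le z^*+3\eta\mathbf 1.$$

By (12), this contradicts $f(y^{v,\chi})\le\alpha$.

Let $p_v$ be the point of $P_v$ with least Euclidean norm. By convexity of $P_v$ and the claim,

$$\langle p,p_v\rangle\ge\|p_v\|^2\ge\delta^2\qquad\forall p\in P_v.$$

Let $p_u$ witness (13) for $y-\eta\mathbf 1$. Label all vertices independently according to the distributions $p_u$ and $p_v$. Edge $uv$ is satisfied with probability $\langle\pi_{uv}(p_u),p_v\rangle\ge\delta^2>\xi$. Hence some labeling satisfies more than a fraction $\xi$ of the edges. ■

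### C. Realization by Timing Constraints

*Proof of Theorem 3(b):* We convert a system from Lemma 2 into a circuit. Every gate has $\hat r=1$, and loads not specified below are zero. Lower delay bounds not specified below are the least possible natural delays. Choose integer constants $L>R$ and $H>R$ with

$$\frac{R^2}L+\frac{R^2}{H-R}\le\frac\eta2. \tag{14}$$

*1) Variable gates.* Each scalar variable $y_j$ receives its own gate $g_j$. According to its position in its block, $y_j$ stands for $\ln s_{g_j}$, for $-\ln s_{g_j}$, or for $D_{g_j}$. In the first two cases, the size bounds are those of the template. In the third, $g_j$ has size 1, and its fixed load and lower delay bound both equal $\underline y_j$. The gates of each block are subject to the noise constraint $f\le1$.

*2) Probes.* The probe of $y_j$ is a chain of gates fed by PI. Each of its gates has a single input.

- If $y_j=D_{g_j}$, the probe is $g_j$ alone. Put $\kappa_j=0$.
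- If $y_j=\ln s_{g_j}$, the probe consists of $L$ new gates, the first of size 1. Each is loaded by the size of the next. The last drives $g_j$ and has load $s_{g_j}$. Gate $g_j$ has load 1 and feeds PO. Put $\kappa_j=L$.
- If $y_j=-\ln s_{g_j}$, the probe is $g_j$ followed by $L-1$ new gates. Each is loaded by the size of the next, and the last has load 1. Put $\kappa_j=L$.

The free sizes of the new gates range over $[3^{-R},3^R]$. In the last two cases, the $L$ natural delays have product $e^{y_j}$. By the arithmetic–geometric mean inequality, their sum is at least $Le^{y_j/L}\ge L+y_j$. If $|y_j|\le R$, sizes in geometric progression attain $Le^{y_j/L}\le L+y_j+R^2/L$.

In all three cases, therefore, the probe delay is at least $\kappa_j+y_j$. For a coordinate of one of the points $z^\ell$, it can be made at most $\kappa_j+y_j+R^2/L$.

*3) Copies.* The last gate of the probe also drives a gate $h_j$, through a pin of zero capacitance. Gate $h_j$ has load $H^2$, feeds PO, and has size $H+\tilde y_j$ with $\tilde y_j\in[-R,R]$. Its natural delay is

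$$\frac{H^2}{H+\tilde y_j}=H-\tilde y_j+\frac{\tilde y_j^2}{H+\tilde y_j}. \tag{15}$$

The path formed by the probe and $h_j$ is assigned the deadline $\kappa_j+H+\eta/2$.

*4) Inequalities.* For each inequality $\sum_jc_jy_j\le\beta$, create a PI–PO path of unit-size gates, one for each $j$ with $c_j>0$, joined through pins of zero capacitance. The gate for $j$ also drives a pin of $h_j$ with capacitance $c_js_{h_j}$. The natural delays on this path sum to $H+\sum_jc_j\tilde y_j$. It is assigned the deadline $H+\beta$.

*5) A common deadline.* Each path with an assigned deadline contains an edge that lies on no other PI–PO path. In step 3, this is the edge from the probe to $h_j$. In step 4, it is the last edge. Give that edge a constant delay equal to $A_0$ minus the assigned deadline, and give all other edges delay zero.

Every remaining path has a bounded number of gates, each of bounded natural delay, and contains no variable gate of type $D_{g_j}$. Choose the constant $A_0$ larger than the natural delay of all such paths and larger than all assigned deadlines.

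In the YES case, set $\tilde y_j=y_j$ and size the probes in geometric progression. Let every gate whose delay is not a variable $y_j$ run at its natural delay. By (14) and (15), every deadline is met. All noise constraints hold, so the instance is feasible.

Now put $\varepsilon=\eta/(4A_0)$. Suppose that a design has $T\le(1+\varepsilon)A_0$ and $f\le\alpha$ on every block. It exceeds each assigned deadline by at most $\eta/4$. No gate is faster than its natural delay, so steps 3 and 4 give

$$y_j\le\tilde y_j+\frac{3\eta}4,\qquad\sum_jc_j\tilde y_j\le\beta+\frac\eta4.$$

Thus $\sum_jc_jy_j\le\beta+\eta$ for every inequality, which excludes the NO case. The construction takes polynomial time. ■

### D. Consequences for the 2π Model

The first consequence shows that Theorem 2 depends essentially on slew control.

*Corollary 3.1:* Fix rationals $0<U<U'<1$. For rigid drivers and the model (1)–(2), it is NP-hard to distinguish instances that can meet the deadline with noise at most $U$ on every constrained net from those that cannot meet it with noise at most $U'$. This holds with $\rho_{ij}=d_i=0$, one aggressor per constrained net, and size ranges depending only on $U$ and $U'$. It also holds for the formulation of [1], in which $r_j\bar C_j$ replaces $D_j$ in (2).

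*Proof:* Choose a rational $\lambda$ with $\psi(\lambda)\le U$, and consider the template

$$f(y_0,y_1)=\frac1U\,\psi\big(\lambda e^{y_0}(1+e^{y_1})\big)$$

on $[-2\ln M,0]\times[-2\ln M,2\ln M]$. The points $(0,-2\ln M)$ and $(-2\ln M,2\ln M)$ lie in $Z_f$. At their midpoint, $f=\psi(2\lambda/M)/U$. This exceeds $U'/U$ for a large integer $M$, since $\psi(z)\to1$ as $z\to0$.

A victim with $\hat r=\bar C=X=1$ and $\rho=d=0$ has noise $\psi(ts_i)$. In the formulation of [1], take $t=\lambda/s_j+\lambda$. The noise divided by $U$ is then $f(\ln s_i,-\ln s_j)$, and Theorem 3(b) applies.

For (2) with $D_j=\tau_j(S)$, use the construction of Section V-C with both coordinates of type $\ln s$. For each block, add a unit-size aggressor $j$ that is fed by PI and drives the gate $g$ representing $y_1$, with load $1+s_g$. Then $t=\lambda D_j=\lambda(1+e^{y_1})$, which gives the same template. The new paths use none of the edges with added delay, so they meet the deadline when the constant $A_0$ is large enough. ■

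These instances satisfy (4). With slew-controlled drivers, Theorem 2(a) applies to the same circuits and the same formula (1)–(2).

The second consequence shows that monotonicity alone does not give the factor $1+\varepsilon$ of Theorem 2(a).

*Corollary 3.2:* For slew-controlled drivers, there is a 2π template with two aggressors whose terms are monotone and for which some noise factor $\alpha>1$ is NP-hard to achieve.

*Proof:* Take $\bar C=1$, $d=0$, $X_1=X_2=1/2$, $\rho_1=0$, and $\rho_2=\rho$. Let $t_1=D_1\ge1$, $t_2=\rho D_2$ with $D_2\ge2$, and $U=5/8$.

The first term is monotone by Lemma 1. For the second, $t\ge2E$ and (6) give $\nu\ge E/(v+E)$. In the notation of Lemma 1, its logarithmic derivative in $r$ is therefore $a\nu-m\ge0$.

At $D_1=1$, as $\rho\to\infty$,

$$N\to\tfrac12\psi(1/r)+\frac1{2D_2}.$$

This limit is below $5/8$ at $(r,D_2)=(1,2)$ and at $(10^4,4)$. At their midpoint in the coordinates $(\ln r,D_2)$, namely $(100,3)$, it exceeds $0.66$. Hence $\gamma>1$ for large $\rho$, and Theorem 3(b) applies. ■

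## VI. Conclusion

With ideal slew control, continuous gate sizing under Elmore timing and 2π noise constraints is a convex problem, given fixed victim capacitances and the wire condition (4). Its optimum can be approximated to any accuracy in polynomial time, and Lagrangian relaxation has no duality gap. With rigid drivers, the same problem admits no nontrivial worst-case noise guarantee in polynomial time unless P = NP. For any fixed finite set of continuous monotone templates, the boundary between achievable and NP-hard noise factors is given by the convex hull of the safe set.

These results are theoretical, and no experiments are reported. They do not cover discrete libraries, a limit on the ratio $D_i/\tau_i$, or a price on the circuitry that slows a driver.
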